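# Size versus Accuracy: A Lower Bound on LP-Based Blocking Analysis for Parallel Real-Time Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming (LP) is a standard tool for bounding the blocking of sequential real-time tasks. For parallel tasks under the distributed locking protocol DPCP-p, the original analysis enumerates all paths of the task graph, and it was left open how LP could be applied. This paper determines how large a safe LP must be to come within a factor $\rho$ of path enumeration. We take path-independent job counts as given, and consider all LPs in which execution times and critical-section lengths appear only in the objective. For systems of size $n$ and $1\le\rho\le c\log n/\log\log n$, where $c>0$ is a constant, the worst-case number of constraints is $2^{n^{\Theta(1/\rho)}}$. Polynomial-size LPs therefore lose a factor of $\Omega(\log n/\log\log n)$. The lower bound needs no complexity assumption. It uses series-parallel graphs, non-nested critical sections, and a number of processors that grows with $n$. For series-parallel graphs of depth $H$, we give an LP of cubic size with factor $2+\min(H,\log n)$. For $H\le c\log n/\log\log n$, this is optimal among polynomial-size LPs up to a constant factor.

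## I. Introduction

Real-time tasks that share resources need a locking protocol, together with an analysis that bounds how long a task can be blocked. For sequential tasks, some of the most accurate analyses use linear or integer programming [4], [5]. In the basic form of this method, variables describe how much of each request blocks the task, constraints exclude impossible combinations, and the objective weighs the variables by the critical-section lengths.

Yang et al. [1] proposed DPCP-p, which extends the Distributed Priority Ceiling Protocol [2] to Directed Acyclic Graph (DAG) tasks under federated scheduling [3]. Their analysis bounds each path of the DAG separately. It performed best in their experiments, but a DAG can have exponentially many paths. They suggested LP-based analysis as a source of further improvement, and left open how to apply it [1, Sect. VI].

The difficulty is that a request of another task can delay a path for at most its own length, however many vertices of the path use the resource. Blocking is therefore not additive along a path, and an LP that selects the path fractionally may collect blocking that no single path incurs.

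This paper shows that no choice of variables and constraints removes this difficulty, as long as the lengths appear only in the objective. There are systems of size $n$ on which a safe LP needs $2^{n^{\Omega(1)}}$ constraints merely to match path enumeration. To come within a factor $\rho\le c\log n/\log\log n$, it needs $2^{n^{\Omega(1/\rho)}}$ constraints (Theorem 2 and Corollary 1). We also construct LP analyses for DPCP-p (Theorem 1). For given path-independent job counts, they match the lower bound up to the constant in the exponent of $n$, and they have polynomial size on series-parallel graphs. To our knowledge, these are the first lower bounds on the size of a blocking analysis.

## II. System Model and Terminologies

We use the model of [1]. Logarithms are to base 2.

**Parallel Tasks.** Each sporadic task $\tau_j$ has a DAG, a period $T_j$, a deadline $D_j\le T_j$, and a unique priority $\pi_j$. Vertex $v$ has non-critical worst-case execution time (WCET) $C'_v$. A *complete path* leads from a head vertex to a tail vertex. The task under analysis is $\tau_i$, and $R_i$ is its worst-case response time.

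A DAG is *series-parallel* if it is built from single vertices by two operations. *Parallel composition* is disjoint union. *Series composition* orders its parts and joins all tails of each part to all heads of the next. The *depth* is the largest number of nested series compositions.

**Shared Resources.** Vertex $v$ requests resource $\ell_q$ at most $N_{v,q}$ times. The sums of these numbers over a path $\lambda$ and over $\tau_j$ are $N^\lambda_q$ and $N_{j,q}$. A request of $\tau_j$ for $\ell_q$ has length at most $L_{j,q}$, and requests are not nested. A resource is *local* if one task uses it, and *global* otherwise. Its *ceiling* is the highest priority among its users.

**Scheduling.** Each task $\tau_j$ runs on $m_j$ dedicated processors under a work-conserving scheduler. It is *heavy* if its total WCET exceeds $D_j$. Under DPCP-p, each global resource is assigned to a processor. Requests for it execute there, ahead of ordinary work and under the priority ceiling rule, while the requesting vertex suspends.

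**Configurations.** A *configuration* consists of the DAGs, request numbers, periods, deadlines, priorities, processor assignments, and positive integer *job counts* $\eta_j$ and $\eta_{h,q}$. Its *size* $n$ is the total number of vertices, resources and processors. The *length vector* $\mathbf L$ consists of all $C'_v$ and $L_{j,q}$. It is *admissible* if, in every schedule,

- jobs of $\tau_i$ do not overlap one another;
- a job of $\tau_i$ overlaps at most $\eta_j$ jobs of $\tau_j$; and
- a request of $\tau_i$ for $\ell_q$ overlaps at most $\eta_{h,q}$ jobs of a higher-priority task $\tau_h$.

As in [4], the job counts are computed outside the LP.

**Path Bound.** A *site* $s$ is a local resource of $\tau_i$ or a processor that hosts global resources. Let $N_s(\lambda)$ be the number of requests of $\lambda$ at $s$, and let $\Lambda_s$ be the total length of all requests of $\tau_i$ at $s$. The bound of [1] is $P(\mathbf L)=\max_\lambda P_\lambda$, taken over complete paths, where

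$$P_\lambda=A_\lambda+\sum_s\min\{1,N_s(\lambda)\}\,\Lambda_s+\sum_{k}\min\{\varepsilon_k(\lambda),\zeta_k\}.\tag{1}$$

The second term combines the critical sections of $\lambda$ with its intra-task blocking. The first term is non-critical execution plus interference:

$$A_\lambda=\sum_{v\in\lambda}C'_v+\frac1{m_i}\Big(\sum_{v\notin\lambda}C'_v+\sum_{\ell_q\in\Phi^*}\Big[(N_{i,q}-N_q^\lambda)L_{i,q}+\sum_{j\ne i}\eta_jN_{j,q}L_{j,q}\Big]\Big).$$

Here $v$ ranges over the vertices of $\tau_i$, and $\Phi^*$ consists of the local resources of $\tau_i$ and the global resources on its processors. Note that $A_\lambda\ge0$, and that $A_\lambda=A_0+\sum_{v\in\lambda}A_v$ for linear functions $A_0,A_v$ of $\mathbf L$.

The third term bounds the inter-task blocking on each processor $\wp_k$. With $\ell_q$ and $\ell_u$ ranging over the global resources on $\wp_k$,

$$\varepsilon_k(\lambda)=\sum_qN_q^\lambda\Big(\beta_k+\sum_{\pi_h>\pi_i}\sum_u\eta_{h,q}N_{h,u}L_{h,u}\Big),\qquad \zeta_k=\sum_{j\ne i}\sum_u\eta_jN_{j,u}L_{j,u}.$$

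Here $\beta_k$ is the length of the longest lower-priority request for a resource on $\wp_k$ with ceiling at least $\pi_i$.

**Lemma 1** ([1, Theorem 1 and Lemmas 1–6]). *Let $\mathbf L$ be admissible. Each job of $\tau_i$ has a complete path $\lambda$ such that its response time is at most the first two terms of (1) plus $B$. Here $B$ is the time for which requests of other tasks execute on a processor where a request of $\lambda$ is waiting. Each request of $\lambda$ waits for at most one lower-priority request, whose resource has ceiling at least $\pi_i$. Moreover, $R_i\le P(\mathbf L)$.*

**LP Analyses.** An *LP analysis* of a configuration is a finite family of feasible maximization LPs. The constraints may depend on the configuration in any way, but not on $\mathbf L$. Each objective is affine in the variables, with coefficients that are affine in $\mathbf L$. The analysis reports the largest optimum, denoted by $\mathrm{LP}(\mathbf L)$. Its *size* is the number of programs plus their total number of inequalities.

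The analysis is *safe* if $\mathrm{LP}(\mathbf L)\ge R_i$ for all admissible $\mathbf L$. It has *ratio* $\rho$ if $\mathrm{LP}(\mathbf L)\le\rho P(\mathbf L)$ for all admissible $\mathbf L$.

## III. An LP-Based Analysis for DPCP-p

We begin with what LPs can achieve.

**Theorem 1.** *Every configuration of size $n$ has safe LP analyses with the following parameters.*

*(a) Size $O(n^3)$ and ratio $2+\min(H,\log n)$, if the DAG of $\tau_i$ is series-parallel of depth $H$.*

*(b) Size $n^{O(Hn^{1/H})}$ and ratio $H+1$, for every integer $H\ge1$.*

*(c) Size $2^{O(n)}$ and ratio 1.*

### A. Blocking Items

We describe the last two terms of (1) by $O(n^2)$ *items*, partitioned into *groups*. Item $e$ has a length $\omega_e$ and a positive cap $c_e$. Vertex $v$ contributes a supply $a_g(v)$ to group $g$.

- Each site $s$ gives a group with one item, of length $\Lambda_s$ and cap 1. The supply of $v$ is its number of requests at $s$.
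- Each higher-priority task $\tau_h$ and global resource $\ell_u$ used by it give a group with one item, of length $L_{h,u}$ and cap $\eta_hN_{h,u}$. The supply of $v$ is $N_{h,u}\sum_q\eta_{h,q}N_{v,q}$, summed over the global resources on the processor of $\ell_u$.
- Each processor $\wp_k$ gives a group for lower-priority requests. It has an item of length $L_{j,u}$ and cap $\eta_jN_{j,u}$ whenever a lower-priority task $\tau_j$ uses a global resource $\ell_u$ on $\wp_k$ with ceiling at least $\pi_i$. The supply of $v$ is its number of requests on $\wp_k$.

For a multiset $S$ of vertices, let $a_g(S)$ be its total supply, and define

$$\phi_g(a)=\max\Big\{\sum_{e\in g}\omega_eX_e:\ 0\le X_e\le c_e,\ \sum_{e\in g}X_e\le a\Big\},\qquad F(S)=\sum_g\phi_g(a_g(S)).$$

**Lemma 2.** *For admissible $\mathbf L$, we have $R_i\le\max_\lambda(A_\lambda+F(\lambda))\le P(\mathbf L)$.*

*Proof.* The site groups contribute exactly the second term of (1). Consider a job and its path $\lambda$ from Lemma 1. For every other item $e$, let $X_e$ be its contribution to $B$ divided by $\omega_e$, or zero if $\omega_e=0$. The counts $\eta_j$ imply the caps. The counts $\eta_{h,q}$ imply the supply constraints of the higher-priority groups, and Lemma 1 implies those of the lower-priority groups. This proves the first inequality.

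The inter-task groups on $\wp_k$ contribute at most $\zeta_k$ because of their caps, and at most $\varepsilon_k(\lambda)$ because of their supplies. This proves the second. ∎

### B. The Linear Program

A *path tree* is a rooted tree whose nodes generate vertex sequences. A leaf $\nu$ generates one sequence $\sigma_\nu$. A *choice node* generates everything that its children generate. A *series node* generates all concatenations of one sequence from each child, in order. The root must generate exactly the complete paths of $\tau_i$.

Write $A(\sigma)=\sum_{v\in\sigma}A_v$. The LP of a path tree has variables $p_\nu\ge0$ and $X^\nu_e\ge0$ for each node $\nu$ and item $e$. It maximizes

$$A_0+\sum_{\text{leaves }\nu}p_\nu A(\sigma_\nu)+\omega\cdot X^{\rm root}$$

subject to the following constraints.

**Constraint 1.** $p_{\rm root}=1$. At a choice node, $p$ is the sum over the children. At a series node, $p$ equals that of each child.

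**Constraint 2.** At every internal node, $X$ is the sum over the children.

**Constraint 3.** At every leaf, $\sum_{e\in g}X_e^\nu\le a_g(\sigma_\nu)p_\nu$ for each group $g$.

**Constraint 4.** At every node, $X^\nu_e\le c_ep_\nu$ for each item $e$.

It matters that Constraint 4 is imposed below the root. For example, take $t$ parallel chains. Each requests its own resource $t$ times and can be blocked by one lower-priority request of unit length. With caps only at the root, putting $p=1/t$ on each chain gives blocking $t$, although every path has blocking at most 1.

### C. Upper Bounds on the Ratio

The *rank* of a leaf is 1. The rank of an internal node is the largest rank of its children, plus one if it is a series node in which at least two children attain that rank. The next proof adapts the recursive greedy argument of Chekuri and Pál [9].

**Lemma 3.** *The LP of a path tree of rank $\kappa$ is safe and has ratio $\kappa+1$.*

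*Proof.* *Safety.* Take a complete path $\lambda$, a vector $X$ attaining $F(\lambda)$, and a subtree that generates $\lambda$. If node $\nu$ of this subtree generates the part $\sigma$ of $\lambda$, set $p_\nu=1$ and $X^\nu_e=X_e\,a_g(\sigma)/a_g(\lambda)$ for $e\in g$, reading $0/0$ as 0. Set all other variables to zero. This solution is feasible and has value $A_\lambda+F(\lambda)$, so Lemma 2 gives safety.

*Ratio.* Each $\phi_g$ is concave and nondecreasing, and is attained by filling the longest items first. Let $\theta_g(S)$ be its right derivative at $a_g(S)$. For $e\in g$, put

$$\omega^S_e=\min\{\omega_e,\theta_g(S)\},\qquad \Psi(S)=\sum_ec_e(\omega_e-\omega_e^S).$$

Then $\omega^\emptyset=\omega$. As $S$ grows, $\omega^S$ does not increase and $\Psi(S)$ does not decrease. Items longer than $\theta_g(S)$ are filled to their caps, so $\Psi(S)\le F(S)$.

Fix a feasible solution. Nodes with $p_\nu=0$ contribute nothing. For the others, let $x^\nu=X^\nu/p_\nu$, and let $\bar A^\nu$ be the sum of $p_{\nu'}A(\sigma_{\nu'})/p_\nu$ over the leaves $\nu'$ below $\nu$. We claim that for every $S$, node $\nu$ generates a sequence $\sigma$ with

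$$\bar A^\nu+\omega^S\cdot x^\nu\le A(\sigma)+F(S+\sigma)-F(S)+\operatorname{rank}(\nu)\big(\Psi(S+\sigma)-\Psi(S)\big).\tag{2}$$

*For a leaf,* take $\sigma=\sigma_\nu$. Constraint 4 gives $(\omega^S-\omega^{S+\sigma})\cdot x^\nu\le\Psi(S+\sigma)-\Psi(S)$. Constraint 3 and concavity give

$$\omega^{S+\sigma}\cdot x^\nu\le\sum_g\theta_g(S+\sigma)\,a_g(\sigma)\le F(S+\sigma)-F(S).$$

*For a choice node,* the left side of (2) is a convex combination of its values at the children. Apply induction to a child with the largest value.

*For a series node,* number the children $1,\dots,t$ so that child $t$ has the largest rank. Every other child then has rank less than that of $\nu$. Put $S_0=S$. For $j=1,\dots,t$, apply induction to child $j$ with $S_{j-1}$ to obtain $\sigma_j$, and put $S_j=S_{j-1}+\sigma_j$. Add these $t$ inequalities and

$$\sum_j(\omega^S-\omega^{S_{j-1}})\cdot x^j\le(\omega^S-\omega^{S_{t-1}})\cdot x^\nu\le\Psi(S_{t-1})-\Psi(S).$$

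Each increment $\Psi(S_j)-\Psi(S_{j-1})$ receives a coefficient of at most $\operatorname{rank}(\nu)$. Thus (2) holds for the concatenation of the $\sigma_j$ in their original order.

At the root with $S=\emptyset$, (2) bounds the objective by $A_\lambda+(\kappa+1)F(\lambda)$ for some complete path $\lambda$. By Lemma 2 and $A_\lambda\ge0$, this is at most $(\kappa+1)P(\mathbf L)$. ∎

*Proof of Theorem 1.* For (a), use the decomposition tree of the DAG, with parallel compositions as choice nodes. It has $O(n)$ nodes and rank at most $H+1$. A node of rank $\kappa$ has at least $2^{\kappa-1}$ leaves, so the rank is also at most $1+\log n$.

For (b), let $b=\lceil n^{1/H}\rceil$. We build a tree $E_h(u,v)$ that generates the paths from $u$ to $v$ with at most $b^h$ vertices, whenever such paths exist. The tree $E_1(u,v)$ is a choice among those paths. For $h>1$, consider all sequences $(u_1,v_1,\dots,u_t,v_t)$ with $t\le b$, $u_1=u$ and $v_t=v$, in which each $(v_j,u_{j+1})$ is an edge and each $E_{h-1}(u_j,v_j)$ exists. The tree $E_h(u,v)$ is a choice among these sequences, each represented by a series node over copies of the $E_{h-1}(u_j,v_j)$. The root chooses $E_H(u,v)$ for a head $u$ and a tail $v$. The whole tree has $n^{O(bH)}$ nodes and rank at most $H$.

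For (c), use a single choice among all complete paths. The optimum is then exactly $\max_\lambda(A_\lambda+F(\lambda))$. ∎

## IV. Lower Bound on the Size of LP Analyses

We now show that no other choice of variables and constraints is substantially better.

**Theorem 2.** *Let $H\ge1$ be an integer and let $d\ge1000H$ be a power of two. There is a configuration of size at most $d^{875H}$ in which the task under analysis is series-parallel of depth $H$, every other task issues at most one request per job, and all job counts are 1, with the following property. Every safe LP analysis of size less than $4^d$ has an admissible $\mathbf L$ with*

$$P(\mathbf L)\le 38/H\qquad\text{and}\qquad \mathrm{LP}(\mathbf L)>1/2.$$

*In particular, its ratio exceeds $H/76$.*

Sect. IV-A gives equations that are far from satisfiable, although this cannot be seen from a few variables at a time. Sect. IV-B provides the estimate that transfers this property to small LPs. Sects. IV-C and IV-D encode the equations in a task system, so that an inconsistent path misses most of the potential blocking. Unless stated otherwise, expectations and measures refer to uniform distributions.

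### A. Locally Satisfiable Equations

Let $\Sigma=\mathbb F_2^{\log d}$, so that $|\Sigma|=d$. Take three classes of $d^{14}$ variables with values in $\Sigma$. An *equation* $u$ has the form $z_{u_1}+z_{u_2}+z_{u_3}=b_u$, where $u_c$ lies in class $c$. The next two lemmas follow the method of Grigoriev [22] and Schoenebeck [23].

**Lemma 4.** *There is a system of $M=d^{16}$ equations such that*

*(i) no assignment satisfies more than a $2/d$ fraction of them; and*

*(ii) among any $t\le8d$ equations, at least $t/2$ variables occur exactly once.*

*Proof.* Choose all variables and right-hand sides independently and uniformly. By the Chernoff bound, a fixed assignment violates (i) with probability at most $\exp(-d^{15}/3)$. There are $\exp(3d^{14}\ln d)$ assignments, so (i) fails with probability less than $1/2$.

If $t$ equations violate (ii), they contain fewer than $7t/4$ distinct variables. More than $5t/4$ of their $3t$ occurrences then repeat an earlier variable. Each occurrence does so with conditional probability at most $t/d^{14}$. Hence (ii) fails with probability at most

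$$\sum_{t=1}^{8d}\Big(\frac{eM}t\Big)^t8^t\Big(\frac t{d^{14}}\Big)^{5t/4}\le\sum_{t\ge1}(37d^{-5/4})^t<\frac12.\qquad∎$$

Fix such a system. For a vector $\alpha$ over $\Sigma$, let $|\alpha|$ be its number of nonzero entries. The characters of the assignment space are $\chi_\alpha(z)=(-1)^{\sum_i\langle\alpha_i,z_i\rangle}$.

**Lemma 5.** *There is a real function $\mu$ on assignments such that*

*(i) $\mathbb E\mu=1$, $|\mu|\le d^{68d}$, and $|\mathbb E[\mu\chi_\alpha]|\le1$ for every $\alpha$; and*

*(ii) $\mathbb E[\mu f]\ge0$ whenever $f$ depends only on a set $S$ of at most $2d$ variables and is nonnegative on the assignments that satisfy all equations contained in $S$.*

*Proof.* Let $r_u(z)=z_{u_1}+z_{u_2}+z_{u_3}+b_u$, and define

$$\mu(z)=\sum_{\gamma\in\Sigma^M,\ |\gamma|\le4d}(-1)^{\sum_u\langle\gamma_u,r_u(z)\rangle}.$$

There are at most $(Md)^{4d}=d^{68d}$ terms. The term for $\gamma$ is $\pm\chi_{\partial\gamma}$, where $(\partial\gamma)_i=\sum_{u\ni i}\gamma_u$. By Lemma 4(ii),

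$$|\partial\gamma|\ge|\gamma|/2\quad\text{whenever }|\gamma|\le8d.\tag{3}$$

Distinct terms therefore have distinct characters, and the constant term is 1. This proves (i).

For (ii), let $\Gamma_S$ consist of the $\gamma$ with $|\gamma|\le4d$ for which $\partial\gamma$ is supported in $S$. By (3), $\Gamma_S$ is closed under addition. The conditional expectation $\mathbb E[\mu\mid z_S]$ is the sum of the terms in $\Gamma_S$. For fixed $z_S$, this is the sum of a character over the group $\Gamma_S$, so it is either $|\Gamma_S|$ or 0. If $z_S$ violates an equation $u$ contained in $S$, some $\gamma$ supported on $u$ has term $-1$, and the sum is 0. ∎

### B. Lower Bound on Rectangles

Let $Q=d^{140}$. A *table* $x$ gives each variable $i$ a list of values $x_{i,1},\dots,x_{i,Q}\in\Sigma$. A *pointer vector* $y$ gives each variable an index $y_i\in\{1,\dots,Q\}$. Together they determine the assignment $z=x[y]$ with $z_i=x_{i,y_i}$. Later, $x$ will select a path and $y$ will select the critical-section lengths.

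The next lemma uses the decomposition of [19], [20] and the Fourier-decay argument of [18]. We also use the hypercontractive inequality [21, Theorem 9.21]: a polynomial $f$ of degree $j$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for $p\ge2$.

**Lemma 6.** *For every set $\mathcal X$ of tables and every set $\mathcal Y$ of pointer vectors,*

$$\mathbb E\big[\mathbf 1_{\mathcal X}(x)\mathbf 1_{\mathcal Y}(y)\,\mu(x[y])\big]\ge-2d^{-d}.$$

*Proof.* Let $\delta=Q^{-d/2}=d^{-70d}$.

*Decomposition.* Repeat the following while the remaining part of $\mathcal Y$ has measure at least $\delta$. Choose a maximal set $I$ of variables, possibly empty, such that some value of $y_I$ has probability at least $Q^{-|I|/2}$ in the remaining part. Remove the piece $\mathcal Y'$ on which $y_I$ has this value.

The measure of $\mathcal Y'$ lies between $\delta Q^{-|I|/2}$ and $Q^{-|I|}$, so $|I|\le d$. By maximality,

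$$\Pr_{y\in\mathcal Y'}[y_J=b]\le Q^{-|J|/2}\quad\text{for all }J\text{ disjoint from }I\text{ and all }b.\tag{4}$$

For each piece $\mathcal Y'$, split $\mathcal X$ into at most $d^d$ parts according to $(x_{i,y_i})_{i\in I}$. Discard the parts of measure less than $\delta$, and discard the final remainder of $\mathcal Y$. The discarded pairs have measure at most $(d^d+1)\delta$. By Lemma 5(i), they contribute at least $-d^{-d}-d^{-2d}$. It now suffices to show that $\mu(x[y])$ has mean at least $-d^{-17d}$ on each retained rectangle $\mathcal X'\times\mathcal Y'$.

*Fourier decay.* On this rectangle, $z_I$ has a fixed value $a$. The density of $z=x[y]$ with respect to the uniform distribution is

$$K(z)\sum_\alpha h_\alpha\chi_\alpha(z),\qquad K(z)=d^{|I|}\mathbf 1[z_I=a].$$

Here $\alpha$ ranges over the vectors that vanish on $I$, and $h_\alpha$ is the mean of $\chi_\alpha(x[y])$ on the rectangle. In particular, $h_0=1$.

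Let $\alpha$ have support $J$ of size $j\ge1$, and put $f_\alpha(x)=\mathbb E_{y\in\mathcal Y'}\chi_\alpha(x[y])$. This is a multilinear polynomial of degree $j$ in the independent uniform signs $(-1)^{\langle\alpha_i,x_{i,l}\rangle}$, where $i\in J$ and $l\le Q$. Its coefficients are the probabilities in (4), so $\|f_\alpha\|_2\le Q^{-j/4}=d^{-35j}$. Take $p=d^2$. Since $d\ge1024$, we have $\delta^{-1/p}\le2$, and so

$$|h_\alpha|\le\mathbb E_{x\in\mathcal X'}|f_\alpha(x)|\le\delta^{-1/p}\|f_\alpha\|_p\le2d^{-34j}.$$

At most $(3d^{15})^j\le d^{16j}$ vectors have $|\alpha|=j$. Hence $\sum_{|\alpha|=j}|h_\alpha|\le2d^{-18j}$.

*Summation.* The mean of $\mu$ on the rectangle is $\sum_\alpha h_\alpha\mathbb E[\mu K\chi_\alpha]$. For $|\alpha|\le d$, the functions $K(1\pm\chi_\alpha)$ are nonnegative and depend on at most $2d$ variables. Lemma 5(ii) then gives $|\mathbb E[\mu K\chi_\alpha]|\le\mathbb E[\mu K]$. Since $\sum_{\alpha\ne0}|h_\alpha|\le1$, the terms with $|\alpha|\le d$ have a nonnegative sum.

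The function $K$ is a signed sum of $d^{|I|}$ characters, so $|\mathbb E[\mu K\chi_\alpha]|\le d^d$ for all $\alpha$ by Lemma 5(i). The remaining terms therefore sum to at least $-d^d\sum_{j>d}2d^{-18j}\ge-d^{-17d}$. ∎

### C. The DAG

A *slot* is an equation together with one pointer for each of its three variables. There are $MQ^3=d^{436}$ slots. A *label* of a slot is one of the $d^2$ solutions $a\in\Sigma^3$ of its equation.

A *test* is a tuple $(s,s',c,\psi)$, where $s,s'$ are slots, $c\in\{1,2,3\}$, and $\psi:\Sigma\to\mathbb F_2$ is affine. There are $6d^{873}$ tests. The test is *hit* by each slot-label pair $(s,a)$ with $\psi(a_c)=0$, and by each pair $(s',a)$ with $\psi(a_c)=1$. Thus, if the labels of $s$ and $s'$ agree in position $c$, the test is hit.

We nest the slots in the manner of Halperin and Krauthgamer [11]. Let $G_0$ be one vertex. For each slot $s$, form the parallel composition of copies of $G_{h-1}$, one for each label of $s$. Let $G_h$ be the series composition of these graphs over all slots.

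A vertex of $G_h$ corresponds to a sequence of $h$ slot-label pairs. It *covers* a sequence of $h$ tests if its $j$th pair hits the $j$th test for every $j$. A path covers what its vertices cover.

For a pointer vector $y$, let $s_y(u)$ be the slot of equation $u$ with the pointers given by $y$. Define a distribution $\mathcal D_y$ on tests as follows. Choose $u$, $c$ and $\psi$ uniformly. Choose $u'$ uniformly among the equations with $u'_c=u_c$, and output $(s_y(u),s_y(u'),c,\psi)$. Given the shared variable, $u$ and $u'$ are independent and identically distributed.

Let $w_y=\mathcal D_y^{\otimes H}$. For a distribution $w$ on sequences of $H$ tests, let $w(\lambda)$ be the probability that path $\lambda$ covers a sample from $w$.

**Lemma 7.** *For every $y$ and every complete path $\lambda$ of $G_H$, we have $w_y(\lambda)\le37/H$.*

*Proof.* *One level.* Let $U$ contain a fraction $p$ of the equations, and give each $u\in U$ a label $a^u$. The values of $\psi$ at two distinct points are independent and uniform. By inclusion-exclusion, the pairs $(s_y(u),a^u)$ with $u\in U$ hit a test from $\mathcal D_y$ with probability

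$$p-\tfrac14\Pr[u,u'\in U,\ a^u_c\ne a^{u'}_c].\tag{5}$$

Among the equations containing variable $i$, let $p_{i,b}$ be the fraction that lie in $U$ and whose label gives $i$ the value $b$. Let $z_i$ maximize $p_{i,b}$ over $b$, and put $o_i=\sum_{b\ne z_i}p_{i,b}$. Given that the shared variable is $i$, the event in (5) has probability

$$\sum_bp_{i,b}\sum_{b'\ne b}p_{i,b'}\ge o_i\sum_bp_{i,b}\ge o_i^2.$$

By Lemma 4(i), at least a $p-2/d$ fraction of all equations lie in $U$ and are violated by $z$. The label of each such equation differs from $z$ in at least one of its three positions. Hence the mean of $o_i$, over the distribution of the shared variable, is at least $(p-2/d)/3$. By Jensen's inequality, (5) is at most

$$\varphi(p)=p-\tfrac1{36}\max\{0,\,p-2/d\}^2.$$

The function $\varphi$ is concave and increasing on $[0,2]$.

*All levels.* Let $p_h$ be the largest probability with which a complete path of $G_h$ covers a sample $(t_1,\dots,t_h)$ from $\mathcal D_y^{\otimes h}$. Then $p_0=1$. A complete path of $G_h$ chooses, for each slot, a label and a complete path of $G_{h-1}$.

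Given $t_2,\dots,t_h$, let $U$ consist of the equations $u$ for which the subpath in slot $s_y(u)$ covers $(t_2,\dots,t_h)$. The expected fraction of equations in $U$ is at most $p_{h-1}$. The whole sample is covered exactly when the chosen pair of some $u\in U$ hits $t_1$. The one-level bound and Jensen's inequality give $p_h\le\varphi(p_{h-1})$.

Induction now gives $p_h\le2/d+36/(h+36)$, because $(h+34)(h+36)\le(h+35)^2$. For $h=H$, this is at most $37/H$. ∎

**Lemma 8.** *There are complete paths $\lambda_x$ of $G_H$, one for each table $x$, and a function $g$ on assignments, such that $w_y(\lambda_x)=g(x[y])$ for all $x,y$, and $\mathbb E[\mu g]=1$.*

*Proof.* Label each slot with the three entries of $x$ to which it points, provided that they solve its equation. Otherwise use a fixed solution that depends only on the equation. Let $\lambda_x$ use these labels at every level.

This path covers a sequence of tests exactly when the labeling hits each of them. For a test drawn from $\mathcal D_y$ through the choices $(u,u',c,\psi)$, being hit depends only on those choices and on the values of $z=x[y]$ in $u$ and $u'$. The test is hit whenever $z$ satisfies both equations.

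Thus $w_y(\lambda_x)=g(z)$, where $g$ is an average of functions $f$, each of which depends on at most $6H\le2d$ variables and equals 1 when the equations within those variables hold. Lemma 5(ii), applied to $f-1$ and $1-f$, gives $\mathbb E[\mu f]=1$. ∎

### D. The Task System

Create one resource $\ell_q$ for each sequence $q$ of $H$ tests, so that there are $n_r\le d^{874H}$ resources. Let $V$ be the vertex set of $G_H$, so that $|V|=d^{438H}$. Put $\epsilon=1/(6Hn_r|V|)$. For each probability vector $w$ on the resources, define the following system.

- The task under analysis, $\tau_0$, has DAG $G_H$, the highest priority, deadline 2, and $9H$ processors. Each vertex has non-critical WCET $3/|V|$. It requests each resource that it covers at most once, with length $\epsilon$.
- For each resource $\ell_q$, task $\tau_q$ has two independent vertices of WCET 2, deadline 3.5, and two processors, one of which hosts $\ell_q$. Its first vertex begins with a request for $\ell_q$ of length $\epsilon+w_q$.

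All periods are 10 and all job counts are 1. Every test is hit by some pair, so all resources are global. All tasks are heavy. The configuration has size at most $d^{875H}$ and does not depend on $w$. The length vector $\mathbf L(w)$ is affine in $w$.

**Lemma 9.** *Every $\mathbf L(w)$ is admissible, and*

$$\max_\lambda w(\lambda)\le R_0\le P(\mathbf L(w))\le\max_\lambda w(\lambda)+1/H.$$

*Proof.* A complete path contains a $d^{-2H}$ fraction of the vertices, and $\Phi^*$ is empty. Hence $A_\lambda\le3d^{-2H}+3/(9H)\le2/(3H)$. The second term of (1) is at most $n_r|V|\epsilon=1/(6H)$.

On the processor hosting $\ell_q$, we have $\varepsilon_k(\lambda)=N^\lambda_q(\epsilon+w_q)$ and $\zeta_k=\epsilon+w_q$. The third term of (1) is therefore at most $w(\lambda)+1/(6H)$. This proves the last inequality, and shows that the bound for $\tau_0$ is at most 2.

For $\tau_q$, the same formula gives at most $3+2|V|\epsilon<3.5$. The analysis of [1] uses the job counts $\lceil(t+R_j)/T_j\rceil$, which equal 1 for $0<t,R_j\le3.5$. It therefore accepts the system. Consecutive jobs of $\tau_q$ are separated by at least 6.5 time units, so $\mathbf L(w)$ is admissible. The middle inequality follows from Lemma 1.

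For the first inequality, fix $\lambda$ and release one job of $\tau_0$ at time 1. Let the vertices on $\lambda$ together request each covered resource exactly once, and let the other vertices issue no requests. If the request for $\ell_q$ is issued at time $t$, release a job of $\tau_q$ at time $t-\epsilon$. That job uses neither the processors of $\tau_0$ nor the host of another resource, so its release does not change $t$. It locks $\ell_q$ immediately, and the request of $\tau_0$ waits for $w_q$ time units. These waits lie on one path, so they are disjoint and sum to $w(\lambda)$. ∎

### E. The Trade-off between Size and Ratio

The last step is the factorization argument of Yannakakis [16].

*Proof of Theorem 2.* By Lemmas 7 and 9, $P(\mathbf L(w_y))\le38/H$ for every $y$. Suppose that a safe analysis of size $Z$ has $\mathrm{LP}(\mathbf L(w_y))\le1/2$ for every $y$. We show that $Z\ge4^d$.

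On probability vectors $w$, the objective at a feasible point $\xi$ can be written as $w\cdot\mathbf o(\xi)$, where $\mathbf o(\xi)\in\mathbb R^{n_r}$ is affine in $\xi$. Let $\mathcal K$ be the convex hull of these vectors over all programs. Let $\mathbf 1_\lambda$ be the indicator vector of the resources covered by $\lambda$.

For each table $x$, some $\mathbf o_x\in\mathcal K$ satisfies $\mathbf o_x\ge\mathbf 1_{\lambda_x}-\frac14\mathbf 1$. Otherwise, a hyperplane separates $\mathcal K$ from $\mathbf 1_{\lambda_x}-\frac14\mathbf 1+\mathbb R^{n_r}_{\ge0}$. Its normal is nonnegative and can be scaled to a probability vector $w$. Then $\mathrm{LP}(\mathbf L(w))\le w(\lambda_x)-\frac14$, which contradicts safety by Lemma 9.

By Lemma 8,

$$\tfrac34-g(x[y])=\big(\tfrac12-w_y\cdot\mathbf o_x\big)+\sum_q(w_y)_q\big(\mathbf o_x-\mathbf 1_{\lambda_x}+\tfrac14\mathbf 1\big)_q.\tag{6}$$

For each program, the affine function $\frac12-w_y\cdot\mathbf o(\xi)$ is nonnegative on the feasible region. By Farkas' lemma, it equals there a nonnegative combination of the constant 1 and the slacks of the inequalities, with coefficients depending only on $y$. Also, $\mathbf o_x$ is a convex combination of vectors $\mathbf o(\xi)$, one per program, whose points and weights depend only on $x$. Therefore (6) is a sum of $Z+n_r$ products $f(x)f'(y)$ of nonnegative functions.

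Each product is at most $3/4$ everywhere, so both factors can be rescaled to take values in $[0,1]$. The product is then an average of indicators of rectangles $\{f>a\}\times\{f'>b\}$, with $a,b$ uniform in $[0,1]$.

Multiply (6) by $\mu(x[y])$ and take expectations. Since $x[y]$ is uniform, Lemmas 5 and 8 show that the left side becomes $-1/4$. By Lemma 6, the right side is at least $-2(Z+n_r)d^{-d}$. Hence

$$Z\ge d^d/8-n_r\ge d^d/8-d^{0.874d}\ge4^d.\qquad∎$$

Let $Z(n,\rho)$ be the least $Z$ such that every configuration of size at most $n$ has a safe LP analysis of ratio $\rho$ and size at most $Z$.

**Corollary 1.** *There are constants $c,c'>0$ such that, for all sufficiently large $n$ and all $1\le\rho\le c\log n/\log\log n$,*

$$2^{n^{c'/\rho}}\le Z(n,\rho)\le2^{n^{6/\rho}}.$$

*For series-parallel tasks of depth $1\le H\le c\log n/\log\log n$, the best worst-case ratio of polynomial-size safe LP analyses is $\Theta(H)$.*

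*Proof.* For the upper bound, use Theorem 1(c) if $\rho<2$. Otherwise use Theorem 1(b) with $H=\lfloor\rho\rfloor-1\ge\rho/3$. Since $H\le\log n\le n^{1/\rho}$, the logarithm of the size is $O(n^{5/\rho})$.

For the lower bound, take $H=\lceil76\rho\rceil\le77\rho$, and let $d$ be the largest power of two with $d^{875H}\le n$. For small $c$ and large $n$,

$$2d>n^{1/(875H)}\ge\log^2n\ge2000H.$$

Theorem 2 applies, and shows that ratio $\rho$ requires size at least $4^d>2^{n^{1/(875H)}}$.

For a prescribed depth $H$, the same choice of $d$ shows that ratio $H/76$ requires size at least $2^{\log^2n}$. Theorem 1(a) attains ratio $H+2$ with size $O(n^3)$. ∎

In particular, analyses of polynomial or quasi-polynomial size have worst-case ratio $\Omega(\log n/\log\log n)$, and quasi-polynomial size attains this order on every DAG.

## V. Discussions

The lower bound applies to several natural extensions of the LP method. Solving one LP per path, or per class of paths, is covered because an analysis may be a family of programs. A mixed-integer program with $b$ binary variables and $t$ inequalities is a family of at most $2^b$ LPs, so ratio $\rho$ requires $b+\log(t+1)\ge n^{c'/\rho}$ in the range of Corollary 1. Iterating to reduce the job counts cannot help, because they already equal 1. Since $R_i\le P(\mathbf L)$, the lower bound also holds when accuracy is measured against the exact response time.

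Two restrictions of the model matter. First, programs with lengths in their constraints are not covered. Some restriction of this kind is necessary, since a program could otherwise contain the answer as a constant. Second, Theorem 1 compares with path enumeration under the same path-independent job counts. Yang et al. compute the counts separately for each path, which can give a smaller bound. This makes no difference to Theorem 2, where the two versions coincide.

The lower bound is asymptotic. Its constants are large, and it places every resource on a separate processor. It does not predict how LP analyses perform on small platforms, and we have not evaluated Theorem 1 experimentally.

Finally, we have not determined the best ratio at polynomial size for all DAGs. For series-parallel graphs of unrestricted depth, it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For general DAGs, the programs of Theorem 1 have at least quasi-polynomial size in the worst case.

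## VI. Related Work

LP-based blocking analysis was introduced by Brandenburg [4] for sequential tasks. Biondi et al. [5] extended the approach to nested spin locks, and Wieder and Brandenburg [6] proved NP-hardness for nested critical sections. For parallel tasks, Dinh et al. [7] analyzed spin locks, Jiang et al. [8] analyzed semaphores, and Yang et al. [1] analyzed DPCP-p. None of these papers bounds the size that an LP analysis must have.

Maximizing the blocking of a path is a case of submodular orienteering. Chekuri and Pál [9] gave a quasi-polynomial logarithmic approximation for that problem, and Rohwedder and Zenklusen [13] developed an LP-based approach; see also [15]. LPs on trees with logarithmic loss go back to Garg et al. [10]. Theorem 1 adapts ideas from this line of work to blocking analysis, and our main contribution is the matching lower bound.

The recursion in Sect. IV-C follows Halperin and Krauthgamer [11], whose hardness result for Steiner problems was sharpened by Grandoni et al. [12]. Both results rest on complexity assumptions. A recent preprint [14] includes unconditional size bounds for formulations of directed Steiner tree, where the costs of a tree vary. Our bound concerns the weighted coverage of a single path in a series-parallel graph. We know of no earlier LP size lower bound for that problem at a growing ratio.

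Lower bounds on LP size originate with Yannakakis [16]. Chan et al. [17] and Kothari et al. [18] derived them from locally consistent solutions of constraint satisfaction problems, and a recent preprint [24] obtains exponential bounds for constant-factor approximation of stable sets. Lemma 6 belongs to this line of work. We proved it directly because the lifting theorem of [18] is stated for Boolean variables, whereas our alphabet grows with the depth.

## VII. Conclusion

We studied LP analyses of DPCP-p that take the job counts as given and keep the lengths in the objective. For $1\le\rho\le c\log n/\log\log n$, coming within a factor $\rho$ of path enumeration takes $2^{n^{\Theta(1/\rho)}}$ constraints in the worst case. No polynomial-size analysis of this kind can therefore match the original one on all systems, even up to a constant factor. Closing the remaining $\log\log n$ gap for polynomial-size analyses of series-parallel tasks is left for future work.
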